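\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,enumerate}
\usepackage[colorlinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\M}{\mathbf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fe}{\mathfrak{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ul}{\mathrm{ul}}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
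\DeclareMathOperator{\im}{Im}

\begin{document}

\title[LLGEs: coming down from infinity by low modes noise]{Landau-Lifshitz-Gilbert equations in one dimension: Coming Down from Infinity by Low Modes Noise and Uniform Support Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the one-dimensional Landau-Lifshitz-Gilbert equations (LLGEs) with exchange energy only and positive damping. The noise acts on the lowest Fourier modes, through three Brownian motions on an interval with Neumann conditions, or through four on the circle. Without noise, the equation on the circle has stationary solutions of arbitrarily large energy. In the first part we prove that the noise, at any intensity $\sigma>0$, brings the solution down from infinity: the mean energy at time $t\le1$ is at most $Ct^{-\kappa}$, where $C$ does not depend on the initial datum in $H^1$. As $\sigma\to0$, the constant grows at most like a power of $|\log\sigma|$. In the second part we deduce a support theorem whose lower bound does not depend on the initial datum. We also obtain exponential convergence in total variation to a unique invariant measure, again uniformly in the initial datum.
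\end{abstract}

\maketitle

\section{Introduction}

Below the Curie temperature, the state of a ferromagnet is described by its magnetization $\M$, a field with values in the unit sphere $\mathbb S^2\subset\R^3$. According to Landau and Lifshitz \cite{LL} and Gilbert \cite{Gi}, this field precesses around an effective magnetic field and relaxes towards it. For a one-dimensional sample whose only energy is the exchange energy $\frac12\int|\M_x|^2dx$, one obtains the LLGEs
\begin{equation}\label{LLG}
\M_t=\mu_1\M\times\M_{xx}-\mu_2\M\times(\M\times\M_{xx}),\qquad \mu_1\in\R,\quad\mu_2>0 .
\end{equation}
The case $\mu_1=0$ is the harmonic map heat flow. The energy decreases at the rate $\mu_2\int|\tau(\M)|^2dx$, where $\tau(\M)=\M_{xx}+|\M_x|^2\M$ is the tension field. The tension vanishes along every geodesic, however long. Hence the damping may be very weak at very high energy.

Biswas, Hausenblas and Mukherjee \cite{BHM} proposed to act on \eqref{LLG} through the three magnetic fields $e_1$, $e_2$ and $\cos x\,e_1$, in the spirit of Agrachev and Sarychev \cite{AS}. They computed the Lie brackets of these fields. For Brownian amplitudes, they studied lower bounds, depending on the initial datum, for the probability of reaching a ball. The bracket analysis is continued by Mukherjee, Fahim and Hausenblas \cite{MFH}. Coron and Xiang \cite{CX} steer the harmonic map heat flow on the circle past the closed geodesics by localized controls.

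The stochastic LLGEs are well posed in one dimension, see Brze\'zniak et al.\ \cite{BGJ,BMM} and Gussetti and Hocquet \cite{GH}. Gussetti \cite{Gu} constructed invariant measures under Neumann conditions. For space-dependent noise, she left open their number and the long-time behaviour. Exit times on the circle, for weak noise acting on all modes, are studied by Brze\'zniak, Gu and Li \cite{BGL}.

In this article we ask whether noise on a few modes can erase an arbitrary initial state in a fixed time. Let $e_1,e_2,e_3$ be the standard basis of $\R^3$ and put
\[
g_1=e_1,\qquad g_2=e_2,\qquad g_3=\cos x\;e_1,\qquad g_4=\sin x\;e_1 .
\]
For $\sigma>0$ and independent real Brownian motions $\beta_i$, we consider the Stratonovich equation
\begin{equation}\label{sLLG}
d\M=\big(\mu_1\M\times\M_{xx}-\mu_2\M\times(\M\times\M_{xx})\big)dt+\sigma\sum_{i\in\mathcal K}(\M\times g_i)\circ d\beta_i,\qquad \M(0)=\M_0,
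\end{equation}
in either of the following settings:
\begin{itemize}
\item[(N)] the interval $(0,\pi)$ with Neumann boundary conditions, and $\mathcal K=\{1,2,3\}$;
\item[(P)] the circle $\T=\R/2\pi\mathbb Z$, and $\mathcal K=\{1,2,3,4\}$.
\end{itemize}
The state space $\cS$ is the set of $H^1$ maps with values in $\mathbb S^2$, with the $H^1$ distance. The transition semigroup is denoted by $\cP_t$.

The modes in (N) are those of \cite{BHM}, where the interval is $(0,2\pi)$. On that interval they preserve the symmetry $x\mapsto2\pi-x$, which rules out a support theorem for arbitrary data. We therefore use $(0,\pi)$. No result of \cite{BHM} is used below.

\subsection{Coming down from infinity by low modes noise}
The main result is the following.

\begin{thm}\label{thm1}
There is an absolute constant $\kappa$ with the following property. Let $\mu_1\in\R$, $\mu_2>0$ and $\bar\sigma\ge1$. Then there is $C=C(\mu_1,\mu_2,\bar\sigma)$ such that, in both settings \textup{(N)} and \textup{(P)}, the solution of \eqref{sLLG} satisfies
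\[
\sup_{\M_0\in\cS}\ \E\int|\M_x(t,x)|^2\,dx\le C\Big(\frac{1+\log^+(1/\sigma)}{\min(t,1)}\Big)^{\kappa}
\qquad\text{for all } t>0,\ 0<\sigma\le\bar\sigma .
\]
\end{thm}

Without noise the supremum is infinite in setting (P), because $(\cos kx,\sin kx,0)$ is stationary for every $k\in\mathbb N$. It is also infinite in setting (N) when $\mu_1=0$: take $(\cos\varphi,\sin\varphi,0)$ with $\varphi=ke^{-\mu_2t}\cos x$. The same examples apply if only $g_1$ and $g_2$ are forced, since these modes rotate the solution rigidly. We do not optimize $\kappa$.

We outline the proof. Suppose that a solution of energy about $N^2$ dissipates little during a time slightly longer than $1/N$. Three facts then contradict each other.
\begin{enumerate}[(i)]
\item The noise reaches every direction of frequency $O(N)$ with strength at least $\exp(-N^{1+o(1)})$ (Proposition \ref{prop:hor}).
\item The linearized flow along every slowly dissipating solution expands at a rate of order $N^2$ (Proposition \ref{prop:unstable}). In the available time this outweighs the loss in (i). So the solution is exponentially sensitive to the noise.
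\item In a one-parameter family of slowly dissipating solutions, few members can be that sensitive to the parameter (Proposition \ref{prop:cost}).
\end{enumerate}
It follows that the mean dissipation is superlinear in the energy, and this gives the theorem.

\subsection{Support theorems and ergodicity for stochastic LLGEs}
In the next two results, $\mu_1\in\R$, $\mu_2>0$ and $\sigma>0$ are fixed, and the setting is (N) or (P).

\begin{thm}\label{thm2}
For all $T>0$, $r>0$ and $\M_1\in\cS$,
\[
\inf_{\M_0\in\cS}\PP\big(\|\M(T)-\M_1\|_{H^1}<r\big)>0 .
\]
\end{thm}

\begin{thm}\label{thm3}
For every $t>0$, the map $\M_0\mapsto\cP_t(\M_0,\cdot)$ is continuous in total variation. There is exactly one invariant probability measure $\mathfrak m$ on $\cS$, and there are $C,c>0$ such that
\[
\sup_{\M_0\in\cS}\|\cP_t(\M_0,\cdot)-\mathfrak m\|_{\TV}\le Ce^{-ct},\qquad t\ge0 .
\]
\end{thm}

\subsection{Novelty of the work}
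Bounds independent of the initial datum are known for equations such as the dynamic $\Phi^4$ model \cite{MW}. There they come from a superlinear deterministic damping, whereas here they are created by the noise. Stabilization by noise is known for planar systems \cite{AKM,HeM}. The time $|\log\sigma|$ needed to leave a single saddle goes back to Kifer \cite{Ki}. In our problem the saddles have unbounded energy and unbounded index, while the number of Brownian motions is fixed. I know of no earlier result like Theorem \ref{thm1} for a parabolic equation with such degenerate noise. In setting (P), the energy balance alone does not even give the existence of an invariant measure.

Several tools have predecessors. Lower bounds for Malliavin matrices on cones are due to Mattingly and Pardoux \cite{MP} and to Hairer and Mattingly \cite{HM}. The point of (i) is its almost exponential dependence on the frequency. The proof of (ii) is a trace version of the logarithmic convexity of Agmon and Nirenberg \cite{AN}, and is related to Brockett's double bracket flow \cite{Br}. The proof of (iii) is in the spirit of Yomdin's reparametrizations \cite{Yo}.

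Theorem \ref{thm2} combines Theorem \ref{thm1} with the brackets of \cite{BHM}, used as in ensemble control \cite{LK}. For Theorem \ref{thm3} we couple by shifting the noise, as Kuksin, Nersesyan and Shirikyan do \cite{KNS}, and we iterate on shrinking time intervals, as Lebeau and Robbiano do \cite{LR}. For the linear heat equation with one Brownian motion whose profile contains all modes, the strong Feller property is proved by Liu and Xiang \cite{LX}.

\section{Wellposedness of the LLGEs}

\subsection{Function spaces and notation}
We assume $0<\sigma\le\bar\sigma$. Constants $c,C$ depend only on $\mu_1,\mu_2,\bar\sigma$, unless indicated otherwise. In setting (N) we extend all maps evenly to $\T$, and all states and tangent fields are understood to be even.

We also work on the circles $\T_\lambda=\R/2\pi\lambda\mathbb Z$ with $\lambda\ge1$. The symbol $\|\cdot\|$ denotes the $L^2$ norm or the operator norm on $L^2$, and $\|\cdot\|_{\HS}$ is the Hilbert--Schmidt norm. With $I$ ranging over intervals of length one and $T\le1$, we put
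\begin{gather*}
\|w\|_{\ul}=\sup_I\|w\|_{L^2(I)},\qquad \|w\|_{1,\ul}=\|w\|_{\ul}+\|w_x\|_{\ul},\qquad \|w\|_{\cY}=\sup_I\|w\|_{L^2([0,T]\times I)},\\
\|w\|_{\cX}=\sup_{t\le T}\|w(t)\|_{1,\ul}+\|w_{xx}\|_{\cY}+\|w_t\|_{\cY}.
\end{gather*}
Interpolation on each $I$ gives
\begin{equation}\label{interp}
\|w-w(0)\|_{L^\infty}+\sup_I\|w_x\|_{L^2(0,T;L^\infty(I))}\le CT^{1/4}\|w\|_{\cX}.
\end{equation}

For a sphere-valued map $m$ we write $\rho=|m_x|$ and $\tau=\tau(m)$. Then $|\rho_x|\le|\tau|$ and $|m_{xx}|^2=|\tau|^2+\rho^4$. A \emph{tangent field} is a field $\xi$ with $\xi\cdot m=0$. The operators $D_x,D_t$ are the tangential parts of $\partial_x,\partial_t$. Multiplication by $i=m\times{}$ makes each tangent plane a complex line and commutes with $D_x$ and $D_t$. We put $\mu=\mu_2+i\mu_1$.

\subsection{Wellposedness of the transformed system}
We use the Doss--Sussmann transformation, as in \cite{BMM}. Let $B_ia=a\times g_i$, and let $R$ solve
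\begin{equation}\label{Req}
dR=\sigma\sum_{i\in\mathcal K}B_iR\circ d\beta_i,\qquad R(0)=\mathrm{Id}.
\end{equation}
The matrix $R(t,x)$ is entire in $x$ and lies in $SO(3)$ for real $x$. Let $|\cdot|_*$ be the supremum norm on the strip $|\im x|\le2$. Define
\[
\ft=1\wedge\inf\{t:|R(t)-\mathrm{Id}|_*\ge1\},\qquad
\Omega_h=\big\{|R(t)-R(s)|_*\le|t-s|^{1/4}\text{ for all }s,t\le h\big\}.
\]
By Kolmogorov's criterion, the $C^{1/3}$ norm of $R$ on $[0,1]$ has moments of all orders. Hence, for $h<1$,
\[
\Omega_h\subset\{\ft>h\},\qquad\PP(\Omega_h)\ge1-Ch .
\]

Put $A=R^TR_x$ and $\nabla=\partial_x+A$. By the product rule, $\M=Rm$ solves \eqref{sLLG} exactly when $m$ solves
\begin{equation}\label{gauge}
m_t=F(m):=\mu_1m\times\nabla^2m+\mu_2\big(\nabla^2m+(\nabla m\cdot\nabla m)m\big)+m\times v
\end{equation}
with $v=0$. If we keep $R$ and take $v=\sigma u(t)R^Te_2$, then $Rm$ is the solution driven by the path in which $\beta_2$ is replaced by $\beta_2+\int_0^\cdot u$. We call this the \emph{shift by $u$}. Since $R$ is a continuous function of the Brownian rough path \cite{FH}, this holds for all $u\in L^2$ outside a single null set.

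For sphere-valued $m$, equation \eqref{gauge} reads
\begin{equation}\label{gauge2}
m_t=\mu\tau+\mathfrak f,\qquad \mathfrak f\cdot m=0,\qquad|\mathfrak f|\le C\big(|A|\rho+|A|^2+|A_x|+|v|\big).
\end{equation}
If $|A|+|A_x|+|v|\le b$, then on $\T$ we obtain
\begin{equation}\label{energy}
\tfrac{d}{dt}\|\rho\|^2+\mu_2\|\tau\|^2\le C_b(1+\|\rho\|^2),\qquad\|\rho\|_\infty^2\le C(\|\rho\|^2+\|\tau\|^2).
\end{equation}
\emph{Rescaling by $\lambda$} means passing to $m(t/\lambda^2,x/\lambda)$. It preserves \eqref{gauge}, and it divides $A$ by $\lambda$ and $v$ by $\lambda^2$. For complex data, the products in \eqref{gauge} are extended bilinearly.

\begin{lem}\label{lem:local}
For $b\ge1$ there are $\eta_b,C_b>0$, independent of $\lambda\ge1$ and $T\le1$, with the following properties. On $[0,T]\times\T_\lambda$, let $A$ be real antisymmetric and $v$ be real, with $|A|+|A_x|+|v|\le b$. Let $m_0$ be sphere-valued with $\|\partial_xm_0\|_{\ul}\le b$.
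\begin{enumerate}[\upshape(a)]
\item Equation \eqref{gauge} has a unique solution $m\in\cX$ with $m(0)=m_0$. It is sphere-valued and $\|m\|_{\cX}\le C_b$.
\item Let $(m_0',A',v')$ be complex data with
\[
d:=\|m_0'-m_0\|_{1,\ul}+\|A'-A\|_{L^\infty_tC^1_x}+\|v'-v\|_{L^2_tL^\infty_x}<\eta_b .
\]
Then there is a solution $m'\in\cX$ which depends holomorphically on the data, and $\|m'-m\|_{\cX}\le C_bd$.
\item If $A$ and $v$ are holomorphic and bounded by $b$ for $|\im x|<1$, then $m(t)$ is holomorphic and bounded by $2$ for $|\im x|<\eta_bt$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the linear system $w_t=(\mu_2+\mu_1p\times)w_{xx}+a_1w_x+a_0w+g$, where $p$ is real and $\|p\|_\infty+\sup_t\|a_1\|_{\ul}+\|a_0\|_{\cY}\le b$. We claim that it is uniquely solvable, with
\begin{equation}\label{maxreg}
\|w\|_{\cX}\le C_b\big(\|w(0)\|_{1,\ul}+\|g\|_{\cY}\big).
\end{equation}
If $a_0=a_1=0$, test with $\omega w-(\omega w_x)_x$, where $\omega=e^{-\operatorname{dist}(\cdot,I)}$, and take the supremum over $I$. By \eqref{interp}, the lower order terms are absorbed on time intervals of a length depending only on $b$. Existence follows by the method of continuity.

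(a) Take $p=m_0$. By \eqref{interp} and \eqref{maxreg}, a contraction argument gives a solution on a time interval depending only on $b$. The difference of two solutions solves a linear system of the above form, which gives uniqueness. The function $|m|^2-1$ solves a linear heat equation with zero initial value, so $|m|=1$. By \eqref{gauge2},
\[
\frac d{dt}\int\omega\rho^2+\mu_2\int\omega|\tau|^2\le C_b\int\omega(1+\rho^2).
\]
Thus $\|m_x(t)\|_{\ul}\le C_b$ for $t\le T$, and a bounded number of local steps proves (a).

(b) The map $(w,A,v)\mapsto(w(0),w_t-F(w))$ is a polynomial with values in $H^1_{\ul}\times\cY$. By \eqref{interp} its coefficients are bounded uniformly in $\lambda$ and $T$. By (a) and \eqref{maxreg}, its derivative in $w$ at $m$ has an inverse of norm at most $C_b$. Apply the holomorphic implicit function theorem.

(c) We use Angenent's parameter trick \cite{An}. Add the term $zm_x$ to \eqref{gauge}, and evaluate $A$ and $v$ at $x+zt$. As in (b), the solution is holomorphic in $z$ and bounded by $2$ for small $|z|$. For real $z$ it equals $m(t,x+zt)$.
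\end{proof}

In particular, \eqref{sLLG} defines a Markov process on $\cS$. On bounded time intervals, $\M(t)$ is a Lipschitz function of $\M_0$ on bounded subsets of $\cS$, with an almost surely finite constant.

Suppose that $A$ and $v$ are as in (c), and that $\|m_x(t)\|_{\ul}^2\le\Lambda$ for all $t$, with $\Lambda\ge1$. Rescaling by $\Lambda$ and applying (c), we get
\begin{equation}\label{analytic}
|m(t,x)|\le2\qquad\text{for } t\ge\Lambda^{-2},\quad|\im x|<\eta_b/\Lambda .
\end{equation}

\subsection{The linearized system}
Let $J(s,t)$ be the solution operator of $\xi_t=F'(m)\xi$. It preserves tangent fields. Covariant differentiation of \eqref{gauge2} shows that, for such fields,
\begin{equation}\label{lin}
D_t\xi=\mu\big(D_x^2\xi+(\xi\cdot im_x)\,im_x\big)+\mathfrak f_1D_x\xi+\mathfrak f_0\xi .
\end{equation}
Here $\mathfrak f_0,\mathfrak f_1$ are polynomial in $m,m_x,A,A_x,v$. Moreover $|\mathfrak f_1|\le C|A|$, and $\mathfrak f_0$ obeys the same bound as $\mathfrak f$.

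For the rest of this section let $v=0$ and $t\le\ft$. Given a tangent field $\phi$ at time $t$, put $\phi(s)=J(s,t)^*\phi$, the adjoint being taken between the $L^2$ spaces of tangent fields. We define
\[
X=m\times R^Te_2,\qquad f_\phi(s)=\langle\phi(s),X(s)\rangle,\qquad
\nu_\phi(s)=\frac{\|\partial_x\big(R(\phi\times m)\big)(s)\|}{\|\phi(s)\|}.
\]
We think of $\nu_\phi$ as the frequency of $\phi$. If $m^\theta$ corresponds to the shift by $\theta u$, Duhamel's formula gives
\begin{equation}\label{duhamel}
\big\langle\phi,\partial_\theta m^\theta(t)|_{\theta=0}\big\rangle=\sigma\int_0^tf_\phi(s)u(s)\,ds .
\end{equation}
The adjoint of \eqref{lin} gives $-\frac d{ds}\|\phi\|^2+\mu_2\|D_x\phi\|^2\le C(1+\|\rho\|_\infty^2)\|\phi\|^2$. Therefore, if $s_1\le s_2\le t$ and $\phi(s_1)\ne0$,
\begin{equation}\label{freq}
\log\frac{\|\phi(s_1)\|}{\|\phi(s_2)\|}+c\int_{s_1}^{s_2}\nu_\phi^2\,ds\le C\int_{s_1}^{s_2}(1+\|\rho\|_\infty^2)\,ds .
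\end{equation}

Now let $\|\partial_x\M_0\|\le n$ with $n$ large, and put $t_0=n^{-3}$. By \eqref{energy} and \eqref{analytic}, on $[t_0,\ft]$ the map $m$ is holomorphic and bounded for $|\im x|<cn^{-2}$. Hence $\|\partial_s\phi\|_{H^{-2}}\le n^C\|\phi\|$ there. On $\Omega_h$, for $t_0\le s\le s'\le\min(t,h)$, it follows that
\begin{equation}\label{holder}
|f_\phi(s)-f_\phi(s')|\le n^C|s-s'|^{1/4}\sup_{[s,s']}\|\phi(\cdot)\| .
\end{equation}

\section{Propagation of the noise by Lie brackets}

\begin{defi}
Let $0<\alpha<1$ and $t_0=n^{-3}$. A time $t\in[t_0,\ft]$ is \emph{degenerate} if there is a tangent field $\phi$ at time $t$ with
\[
\|\phi\|=1,\qquad\nu_\phi(t)\le n,\qquad\int_{t_0}^tf_\phi(s)^2ds\le\exp(-n^{1+\alpha}).
\]
\end{defi}

\begin{prop}\label{prop:hor}
Let $n\ge n_0(\alpha)$, $\|\partial_x\M_0\|\le n$ and $\sigma\ge\exp(-n^{\alpha/2})$. Then the expected Lebesgue measure of the set of degenerate times is at most $n^{-2}$.
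\end{prop}

\begin{proof}
Put $\lambda=\exp(-n^{1+\alpha})$. We use a time step $\Delta=n^{-C_*}$, where $C_*$ is chosen last. Exponents written as $C$ or $C_1$ do not depend on $C_*$.

\emph{Step 1. Galerkin approximation.} Let $L(t)=F'(m(t))$, acting on all $\R^3$-valued fields, for $t_0\le t\le\ft$. Its coefficients and their first derivatives are holomorphic and bounded by $n^C$ for $|\im x|\le n^{-3}$. In this strip $|\im m|\le C/n$, so the principal part $(\mu_2+\mu_1m\times)\partial_x^2$ remains strongly elliptic. We apply the energy estimate to the system translated in the imaginary direction. It shows that $J(s,t)X(s)$ is holomorphic in the strip, with $L^2$ norm at most $\exp(n^C)$ on each horizontal line.

Let $\Pi$ be the projection onto the Fourier modes $|k|\le\Lambda$. Let $\tilde J(s,t)$ be the flow of $\Pi L\Pi$ on the range of $\Pi$. Since $\langle Lw,w\rangle\le n^C\|w\|^2$, we have $\|\tilde J(s,t)\|\le\exp(n^C)$ for $s\le t$, uniformly in $\Lambda$. Duhamel's formula gives
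\[
\|J(s,t)X(s)-\tilde J(s,t)\Pi X(s)\|\le\exp\big(n^C-\tfrac12\Lambda n^{-3}\big).
\]
We fix $\Lambda$ as a large power of $n$. Then replacing $JX$ by $\tilde J\Pi X$ changes $\int_{t_0}^tf_\phi^2$ by at most $\lambda/2$ when $\|\phi\|=1$. From now on $\|\Pi L\Pi\|\le n^C$.

\emph{Step 2. A monotone determinant.} Put $Y_s=\tilde J(t_0,s)^{-1}\Pi X(s)$ and
\[
\mathcal C_t=\lambda_0\,\mathrm{Id}+\int_{t_0}^tY_s\otimes Y_s\,ds .
\]
Here $\lambda_0=\exp(-n^C)$ is chosen so that $\lambda_0\|\tilde J(t_0,t)\|^2\le\lambda/2$. The matrices $\mathcal C_t$ increase with $t$. Their size is at most $n^C$, and their eigenvalues lie between $\exp(-n^C)$ and $\exp(n^C)$. Hence $\det\mathcal C_t$ can double at most $n^C$ times on $[t_0,\ft]$.

Fix a deterministic time $t$ and condition on the past up to $t$. Suppose that $t<\ft$ is degenerate, with witness $\phi$. Let $\tilde\phi$ solve $\tilde\phi_s=-\Pi L^*\tilde\phi$ forward in time from $\tilde\phi(t)=\Pi\phi$, and put
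\[
\tilde f(s)=\langle\tilde\phi(s),X(s)\rangle=\int_\T e_2\cdot R(\tilde\phi\times m)(s)\,dx .
\]
We claim that, with conditional probability at least $1/2$,
\begin{equation}\label{claim}
\ft<t+\Delta\qquad\text{or}\qquad\int_t^{t+\Delta}\tilde f^2ds\ge2\lambda .
\end{equation}

The claim implies the proposition. The vector $a=\tilde J(t_0,t)^*\Pi\phi$ satisfies $\langle\mathcal C_ta,a\rangle\le2\lambda$ and $\langle a,Y_s\rangle=\tilde f(s)$. So the second alternative forces $\det\mathcal C_{t+\Delta}\ge2\det\mathcal C_t$. On a grid of mesh $\Delta$, the first alternative occurs at most once before $\ft$. The expected number of degenerate grid points is therefore at most $n^C$. Averaging over translates of the grid, we find that the expected measure of the degenerate times is at most $n^C\Delta\le n^{-2}$.

\emph{Step 3. Stochastic Taylor expansion.} The triple $Z=(m,\tilde\phi,R)$ solves
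\[
dZ=V_0(Z)\,ds+\sum_{i\in\mathcal K}V_i(Z)\circ d\beta_i,\qquad V_i(Z)=(0,0,\sigma B_iR).
\]
The field $V_0$ is built from products, at most two $x$-derivatives, and $\Pi$. We regard $\tilde f$ as a polynomial function of $Z$.

Consider the algebra norms $|Z|_y=\sum_ke^{y|k|}|\hat Z(k)|$. If $\Delta\|\Pi L\Pi\|\le1$, then $|Z(s)|_{1/\Lambda}\le n^C$ for $t\le s\le(t+\Delta)\wedge\ft$. Moreover, for all the fields $V_i$, including $V_0$,
\[
|V_i(Z)|_{y'}\le C(y-y')^{-C}(1+|Z|_y)^C,\qquad 0\le y'<y\le1 .
\]
Apply Cauchy's estimate $k$ times, losing $1/(k\Lambda)$ in $y$ and $1/k$ in the radius of the ball each time. This gives
\[
|V_{i_1}\cdots V_{i_k}\tilde f(Z(s))|\le(nk)^{Ck}.
\]

Put $\mathcal V_0=V_0+\frac12\sum_iV_i^2$ and $\mathcal V_i=V_i$ for $i\in\mathcal K$. For a word $w$ in the letters $\{0\}\cup\mathcal K$, let $I_w(s)$ be the iterated It\^o integral over $[t,s]$, where $d\beta_0=ds$. Let $q=\lceil n^{1+3\alpha/4}\rceil$. Iterating It\^o's formula $q$ times, we obtain, for $s\le(t+\Delta)\wedge\ft$,
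\begin{equation}\label{taylor}
\tilde f(s)=\sum_{|w|<q}c_wI_w(s)+\mathrm{Rem}(s),\qquad c_w=\mathcal V_w\tilde f(Z(t)),\qquad
\E\big[\mathrm{Rem}(s)^2\,1_{s\le\ft}\big]\le n^{Cq}\Delta^q .
\end{equation}

\emph{Step 4. One coefficient is not small.} At time $t$, put $\psi_0=R(\phi\times m)$ and $\psi=R(\Pi\phi\times m)$. Then $\|\psi_0\|=1$ and $\|\partial_x\psi_0\|\le n$. Since $\phi=m\times R^T\psi_0$, we have $\|\phi_x\|\le Cn^2$, and so $\|\psi-\psi_0\|\le1/4$. Hence some Fourier coefficient of $\psi$ of order $|k|\le2n$ has modulus at least $cn^{-1/2}$.

In setting (P), expand $e^{ikx}=(\cos x\pm i\sin x)^{|k|}$. In setting (N) the field $\psi$ is even, and we expand $\cos kx$ as a Chebyshev polynomial in $\cos x$. In both cases the absolute values of the coefficients sum to at most $3^{|k|}$. So there are $j+l\le2n$, with $l=0$ in setting (N), and $p\in\{1,2,3\}$ such that
\begin{equation}\label{moment}
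\Big|\int_\T\cos^jx\,\sin^lx\;e_p\cdot\psi\,dx\Big|\ge C^{-n}.
\end{equation}

For a word $w$ without zeros, $c_w=\sigma^{|w|}\int e_2\cdot B_w\psi\,dx$, where $B_w$ is the corresponding product of the antisymmetric matrices $B_i$. We have $B_3=\cos x\,B_1$ and $B_4=\sin x\,B_1$. Up to sign, $B_1$ exchanges $e_2$ and $e_3$, and $B_2$ sends $e_3$ to $e_1$. Thus the integral in \eqref{moment} equals $\pm\sigma^{-|w_*|}c_{w_*}$ for a word $w_*$ without zeros and with $|w_*|\le2n+2$. Consequently $|c_{w_*}|\ge\exp(-Cn^{1+\alpha/2})$.

We apply Lemma \ref{lem:chaos} to the sum in \eqref{taylor}, and Markov's inequality to the remainder. With probability at least $1/2$, their mean squares over $[t,t+\Delta]$ are respectively at least $n^{-C_1q}\Delta^{2n+2}$ and, unless $\ft<t+\Delta$, at most $n^{C_1q}\Delta^q$. Take $C_*\ge5C_1$. Since $q\ge4n+4$, the second quantity is less than a quarter of the first. Therefore
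\[
\int_t^{t+\Delta}\tilde f^2ds\ge\tfrac14n^{-C_1q}\Delta^{2n+3}\ge2\lambda
\]
for large $n$. This proves \eqref{claim}.
\end{proof}

\section{Slowly dissipating solutions of the deterministic LLGEs}\label{sec:slow}

This section is deterministic and is written in rescaled variables. The number $\eps>0$ is a small absolute constant, $N$ is large, and $\ell$ is an integer with
\[
N^{1+\eps}\le\ell\le N^{1+4\eps}.
\]
The coefficients $A$ and $v$ on $[0,\ell]\times\T_N$ are real, with $A$ antisymmetric. They extend holomorphically to $|\im x|<2$, where they are bounded by $C/N$. We write $a\lesssim b$ if $a\le N^{C'\eps}b$ for large $N$, with an absolute constant $C'$.

\begin{defi}\label{def:slow}
A sphere-valued solution of \eqref{gauge} on $[0,\ell]\times\T_N$ is \emph{slow} if
\[
\int_0^\ell\|\tau\|^2dt\le N^{5\eps}\qquad\text{and}\qquad0<\|(\rho(t)-1)_+\|^2\le N^{5\eps}\quad\text{for all }t\le\ell .
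\]
\end{defi}

A slow solution satisfies $\|m_x\|_{\ul}^2\le CN^{5\eps}$. By \eqref{analytic} and \eqref{gauge2},
\begin{equation}\label{slow1}
\|m(t)\|_{C^6}\lesssim1\quad\text{for }t\ge1,\qquad\int_0^\ell\|m_t\|^2dt\lesssim1 .
\end{equation}
Sobolev's inequality for $(\rho-1)_+$ gives
\begin{equation}\label{slow2}
\|\rho\|_\infty>1,\qquad(\|\rho\|_\infty-1)^2\lesssim N^{-1}+\|\tau\|,\qquad\int_s^t\|\rho\|_\infty^2\le3(t-s)+N .
\end{equation}

\subsection{Linear instability}
A slow solution need not stay close to one geodesic, and it may change abruptly in small regions. For this reason we follow many solutions of \eqref{lin} at once. The errors are then measured in Hilbert--Schmidt norm and shared among all these solutions.

\begin{prop}\label{prop:unstable}
Let $c_0=\mu_2/5$. For large $N$ and every slow solution, there are times $s_0\in[1,N]$ and $t_*\in[s_0,\ell]$ such that $\|J(s_0,t_*)\|>e^{c_0\ell}$ on tangent fields.
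\end{prop}

\begin{proof}
\emph{Step 1. A moving frame.} Put $\gamma=\mu_2/4$, and fix $\rho_0\in(0,1/4)$ with $8|\mu|\rho_0^2\le\gamma$. Let $\bar\rho$ be a smooth function of $\rho$ with values in $[\rho_0/2,3]$, equal to $\rho$ on $[\rho_0,2]$ and constant near $0$ and near $\infty$. Let $r$ be the mollification of $\bar\rho$ in $x$ at the scale $N^{1/4}$, with a nonnegative kernel. Then
\[
\|r-\bar\rho\|\le CN^{1/4}\|\tau\|,\qquad\|r_x\|_{H^1}\le C\|\tau\|,\qquad|r_x|+|r_{xx}|\le CN^{-1/4}.
\]
We have $\bar\rho_t=p\cdot D_xm_t=\partial_x(p\cdot m_t)-D_xp\cdot m_t$, where $p$ is a tangent field with $|p|\le C$ and $|D_xp|\le C|\tau|$. This gives both $\|r_t\|\le C\|D_xm_t\|$ and $\|r_t\|\le C(N^{-1/4}+\|\tau\|)\|m_t\|$. Define the error density
\[
\fe=|\tau|+|\tau_x|+(\rho-2)_++|r-\bar\rho|+N^{-1}.
\]
We claim that, for $t\ge1$,
\begin{equation}\label{errors}
\|\fe\|_\infty\lesssim1,\qquad\|r_t\|\lesssim\|\fe\|,\qquad\int_1^\ell\|\fe\|^2dt\lesssim N^{1/2},\qquad\int_1^\ell\|r_t\|\,dt\lesssim N^{1/4}.
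\end{equation}
Only two terms of $\fe$ need comment. The set $\{\rho>2\}$ has measure at most $N^{5\eps}$, so Poincar\'e's inequality gives $\|(\rho-2)_+\|\lesssim\|\tau\|$. By interpolation and \eqref{slow1},
\[
\int\|\tau_x\|^2\le\Big(\int\|\tau\|^2\Big)^{3/4}\Big(\int\|\partial_x^4\tau\|^2\Big)^{1/4}\lesssim N^{1/2}.
\]

Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi=0$ on $[0,\rho_0]$ and $\chi=1$ on $[2\rho_0,\infty)$. Put $\mathbf n=\chi(\rho)m_x/\rho$. Then $|D_x\mathbf n|+|D_x^2\mathbf n|+|D_t\mathbf n|\lesssim\fe$, and the same holds for the corresponding derivatives of $\chi(\rho)$. For a solution $\xi$ of \eqref{lin}, put
\[
y=(\xi\cdot\mathbf n,\ \xi\cdot i\mathbf n)\in\R^2,\qquad z=(1-\chi(\rho))\xi ,\qquad\text{so that }|\xi|=|y|+|z|.
\]
We write $\Op(\mathsf a)$ for the operator with symbol $\mathsf a(r(t,x),k)$, see Appendix \ref{app:fourier}. The product rule gives
\begin{equation}\label{yeq}
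y_t=\Op(\mathsf l)y+a_0\xi+\partial_x(a_1\xi),\qquad
\mathsf l(r,k)=\begin{pmatrix}\mu_2&-\mu_1\\ \mu_1&\mu_2\end{pmatrix}\begin{pmatrix}-k^2&0\\0&r^2-k^2\end{pmatrix},
\end{equation}
with $|a_0|+|a_1|\lesssim\fe$. Similarly, $D_tz=\mu(D_x^2z+(z\cdot im_x)im_x)$ up to errors of the same form. Since $\rho\le2\rho_0$ on the support of $z$,
\begin{equation}\label{zeq}
\tfrac d{dt}\|z\|^2+\mu_2\|D_xz\|^2\le2\gamma\|z\|^2+N^{C'\eps}\|\fe\,\xi\|^2 .
\end{equation}

\emph{Step 2. Separation of the unstable part.} Let $\mathsf p,\mathsf p_1,\mathsf p_2,\mathsf s,\mathsf b$ be the symbols of Lemma \ref{lem:symbols}. Put $y_j=\Op(\mathsf p_j)y$ for $j=1,2$, and let $S$ be the symmetric part of $\Op(\mathsf s)$. Below, $\cB_j(t)$ denotes a linear operator with $\|\cB_j\|_{\HS}\lesssim\|\fe\|$. By \eqref{yeq} and Lemma \ref{lem:calculus},
\begin{equation}\label{y1eq}
\partial_ty_1=Sy_1+\cB_1\xi,\qquad\partial_ty_2=\Op(\mathsf b)y_2+\cB_2\xi+a_0\xi+\partial_x(a_1\xi).
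\end{equation}
Let $W=\|y_2\|^2+\|z\|^2$. We have $y_1+y_2=\Op(\mathsf p)y$ and $\Op(\mathsf p^{-1})\Op(\mathsf p)=\mathrm{Id}+O(N^{-1/4})$. Hence
\begin{equation}\label{equiv}
c\|\xi\|^2\le\|y_1\|^2+W\le C\|\xi\|^2 .
\end{equation}
By \eqref{zeq}, \eqref{y1eq} and Lemma \ref{lem:calculus}(c),
\[
\dot W+c\big(\|\partial_xy_2\|^2+\|D_xz\|^2\big)\le2\gamma W+C\|\cB_2\xi\|^2+N^{C'\eps}\|\fe\,\xi\|^2 .
\]

To treat the last term, use $|\xi|\le|y-y_2|+|y_2|+|z|$. The operator $\xi\mapsto\fe\,(y-y_2)$ has Hilbert--Schmidt norm at most $C\|\fe\|$. Let $\Pi$ be the spectral projection of $-D_x^2$ onto $[0,\Lambda^2]$, with $\Lambda\ge1$. On a complex line bundle over a circle, this operator has an eigenbasis of fields of constant modulus. Therefore
\[
\|\fe\,\Pi\|_{\HS}\le C\Lambda^{1/2}\|\fe\|,\qquad\|\fe\,(1-\Pi)z\|\le\Lambda^{-1}\|\fe\|_\infty\|D_xz\| .
\]
The same holds for $y_2$ and $-\partial_x^2$. For a suitable $\Lambda\lesssim1$, the high frequency parts are absorbed by the left-hand side. We conclude that
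\begin{equation}\label{Weq}
\dot W\le2\gamma W+\|\cB_3\xi\|^2 ,
\end{equation}
where $\cB_3$ takes values in a direct sum of $L^2$ spaces.

\emph{Step 3. The initial subspace.} Choose $s_0\in[1,N]$ with $\|\tau(s_0)\|^2\lesssim N^{-1}$. By \eqref{slow2} and $|\rho_x|\le|\tau|$, there is an interval $I$ of length $N^{7/8}$ on which $\rho(s_0)=1+o(1)$ and $r(s_0)=1+o(1)$. In setting (N) we can take $I\subset(0,\pi N)$.

Let $d=\lfloor N^{3/4}\rfloor$. Let $V$ be the space of solutions of \eqref{lin} such that, at time $s_0$, we have $z=0$ and $y=\varphi\,(-\mu_1,\mu_2)$. Here $\varphi$ ranges over the span of the first $d$ Dirichlet eigenfunctions of $I$, extended by zero. In setting (N) we extend $\varphi$ oddly, so that $\xi$ is even.

For these data $\|y_x\|=o(\|y\|)$. The expansion in the proof of Lemma \ref{lem:calculus} then shows that $\Op(\mathsf a)y=\mathsf a(1,0)y+o(\|y\|)$ for every $\mathsf a\in\Sigma$. The vector $(-\mu_1,\mu_2)$ is an eigenvector of $\mathsf l(1,0)$ with eigenvalue $\mu_2$. Hence, at time $s_0$ and uniformly on $V$,
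\begin{equation}\label{start}
W=o(\|y_1\|^2),\qquad\langle Sy_1,y_1\rangle=(\mu_2+o(1))\|y_1\|^2 .
\end{equation}

\emph{Step 4. An almost monotone trace.} Multiply $\xi,y_1,y_2,z$ by $e^{-\gamma(t-s_0)}$, keeping their names. This replaces $S$ by $S-\gamma$ in \eqref{y1eq} and removes the term $2\gamma W$ from \eqref{Weq}.

Let $G=(S-\gamma)_+$. Then $G\ge S-\gamma$ and $G(S-\gamma)=G^2$. Taking the positive part is $1$-Lipschitz for the Hilbert--Schmidt norm, so $\|\dot G\|_{\HS}\le C\|r_t\|$. Define quadratic forms $\Gamma_t$ on $V$ by
\[
\Gamma_{s_0}=\|y_1\|^2+W,\qquad\dot\Gamma=2\langle y_1,Gy_1+\cB_1\xi\rangle+\|\cB_3\xi\|^2 .
\]
By \eqref{y1eq}, \eqref{Weq} and \eqref{equiv}, we have $\Gamma_t\ge\|y_1\|^2+W\ge c\|\xi\|^2$ for all $t$.

At time $t$, equip $V$ with the inner product $\Gamma_t$. Let $U$ and $\hat\cB_j$ be the maps on $V$ given by $\xi\mapsto y_1(t)$ and $\xi\mapsto\cB_j\xi(t)$. Then $\|\hat\cB_j\|_{\HS}\lesssim\|\fe\|$. The operator $P=UU^*$ has rank at most $d$ and satisfies $0\le P\le1$. Let $\Phi=\tr(U^*GU)$. In a fixed basis of $V$, this is the trace of $\Gamma^{-1}$ times the matrix of the form $\langle Gy_1,y_1\rangle$. Differentiating, we get
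\begin{align*}
\dot\Phi&=\tr(P\dot G)+2\tr\big(U^*G(GU+\hat\cB_1)\big)-\tr\Big(U^*GU\big[2U^*(GU+\hat\cB_1)+\hat\cB_3^*\hat\cB_3\big]\Big)\\
&=\tr(P\dot G)+2\big\langle(1-P)GU,\;GU+\hat\cB_1\big\rangle_{\HS}-\tr\big(U^*GU\hat\cB_3^*\hat\cB_3\big)\\
&\ge-\sqrt d\,\|\dot G\|_{\HS}-\tfrac12\|\hat\cB_1\|_{\HS}^2-\|G\|\,\|\hat\cB_3\|_{\HS}^2 .
\end{align*}
In the last line we completed the square, using $0\le1-P\le1$. By \eqref{errors}, the total decrease of $\Phi$ is $\lesssim N^{5/8}$, which is $o(d)$. By \eqref{start}, $\Phi(s_0)\ge\mu_2d/2$. Hence $\Phi\ge\mu_2d/3$ on $[s_0,\ell]$.

Finally, $\frac d{dt}\log\det\Gamma\ge2\Phi-2\sqrt d\,\|\hat\cB_1\|_{\HS}$. By \eqref{errors}, $\log\det\Gamma$ increases by at least $\mu_2d\ell/2$ on $[s_0,\ell]$. So some nonzero $\xi\in V$ satisfies $\Gamma_\ell(\xi)\ge e^{\mu_2\ell/2}\Gamma_{s_0}(\xi)$. On the other hand, the definition of $\Gamma$ gives $\Gamma_\ell(\xi)\le N^2\sup_t\|\xi(t)\|^2$. Together with \eqref{equiv}, this proves the proposition.
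\end{proof}

\subsection{Sensitivity costs energy}

\begin{prop}\label{prop:cost}
For $\theta\in[-1,1]$, let $m^\theta$ solve \eqref{gauge} with the coefficients $(A,\theta v)$ and a fixed sphere-valued initial datum. Let $Z$ be the set of $\theta$ for which $m^\theta$ is not slow. Fix $\delta\in(0,1/2)$. Then, outside a set of parameters of measure at most $9|Z|+o(1)$ as $N\to\infty$,
\[
\sup_{t\le\ell}\|\partial_\theta m^\theta(t)\|\le e^{2\delta\ell}.
\]
\end{prop}

\begin{proof}
Let $0\le j<\ell$ be an integer. We call $\theta\notin Z$ \emph{quiet at $j$} if $j\ge1$ and
\[
\int_j^{j+1}\big(\|\tau(m^\theta)\|^2+\|m^\theta_t\|^2\big)dt\le N^{-1/2}.
\]
In that case, interpolation with \eqref{slow1} gives the first bound in
\begin{equation}\label{quiet}
\sup_{j\le t\le j+1}\|m^\theta(t)-m^\theta(j)\|_{1,\ul}\lesssim N^{-1/8},\qquad\|m^\theta_x(j)\|_{\ul}\le3 .
\end{equation}
The second follows from the first and from \eqref{slow2} at a time where $\|\tau\|^2\le N^{-1/2}$.

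Let $Z_j$ be the set of $\theta\notin Z$ which are not quiet at $j$. Then $\sum_j|Z_j|\lesssim N^{1/2}$. For a set $Y$, let $Y^*$ be the union of $Y$ and of the set where the Hardy--Littlewood maximal function of $1_Y$ exceeds $1/4$. The weak type inequality gives $|Y^*|\le9|Y|$. We discard the parameters which lie in $Z^*$, those with $|\theta|>1-1/N$, and those which lie in more than $N^{3/4}$ of the sets $Z_j^*$. The discarded measure is at most $9|Z|+o(1)$. Fix a remaining parameter $\theta_0$.

Let $\eta=\eta_3/2$, with $\eta_3$ from Lemma \ref{lem:local}. We construct decreasing radii $\varrho_j$, starting from $\varrho_0=1/N$, such that $m^\theta(j)$ extends holomorphically to $|\theta-\theta_0|<\varrho_j$ and satisfies there
\[
\|m^\theta(j)-m^{\theta_0}(j)\|_{1,\ul}\le\eta .
\]
By the Schwarz lemma, the left-hand side is then at most $\eta|\theta-\theta_0|/\varrho_j$.

\emph{A general step.} Rescale by an integer $\Lambda\lesssim1$ with $\|m_x^{\theta_0}\|_{\ul}^2\le\Lambda$, and apply Lemma \ref{lem:local}(b) $\Lambda^2$ times. The solution on $[j,j+1]$ is then holomorphic in the data within distance $\exp(-N^{C'\eps})$, with Lipschitz constant $\exp(N^{C'\eps})$. So we can always take $\varrho_{j+1}=\varrho_j\exp(-2N^{C'\eps})$.

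\emph{A step with $\theta_0\notin Z_j^*$.} By \eqref{quiet}, Lemma \ref{lem:local}(b) with $b=3$ applies on the whole disc of radius $\varrho_j$. Hence $g(\theta)=m^\theta(j+1)-m^\theta(j)$ is holomorphic there, with $\|g\|_{1,\ul}\le C$. The centre and at least half of the real diameter are quiet at $j$. At these points $\|g\|_{1,\ul}\lesssim N^{-1/8}$. By the two constants theorem, $\|g\|_{1,\ul}\le\delta\eta/2$ on the disc of radius $(1-\delta)\varrho_j$, once $N$ is large in terms of $\delta$. On that disc,
\[
\|m^\theta(j+1)-m^{\theta_0}(j+1)\|_{1,\ul}\le(1-\delta)\eta+\|g(\theta)\|_{1,\ul}+\|g(\theta_0)\|_{1,\ul}\le\eta .
\]
So we can take $\varrho_{j+1}=(1-\delta)\varrho_j$.

The general step is needed at most $N^{3/4}$ times. Hence $\varrho_j\ge(1-\delta)^\ell e^{-o(\ell)}$ for all $j$. Cauchy's estimate bounds $\partial_\theta m^\theta$ at $\theta_0$ at integer times. The Lipschitz bound of the general step covers the times in between.
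\end{proof}

\section{Coming down from infinity for stochastic LLGEs}

We return to the original variables and keep the constant $\eps$ of Section \ref{sec:slow}.

\begin{prop}\label{prop:key}
There is $E_0=E_0(\mu_1,\mu_2,\bar\sigma)\ge1$ with the following property. If $E=\|\partial_x\M_0\|^2\ge E_0$ and $\sigma\ge\exp(-E^{\eps/8})$, then, with $t_E=E^{-1/2+\eps}$,
\[
\PP\Big(\int_0^{t_E}\|\tau(\M)\|^2dt>E^{1+\eps}t_E\Big)\ge\frac1{30}.
\]
\end{prop}

\begin{proof}
Put $\mathfrak D=E^{1+\eps}t_E=E^{1/2+2\eps}$. Suppose that the probability is less than $1/30$. Below, $o(\cdot)$ refers to $E\to\infty$, uniformly in $\M_0$ and $\sigma$.

\emph{Step 1. Choice of the scale.} On $\Omega_{t_E}$, consider a shift by some $u$ with $|u|\le1$, and assume that the corresponding solution $Rm$ satisfies $\int_0^{t_E}\|\tau(Rm)\|^2\le\mathfrak D$. By \eqref{gauge2} and \eqref{energy}, $\|\rho\|^2\le CE$ and $\int_0^{t_E}(\|\tau\|^2+\|m_t\|^2)\le C\mathfrak D$.

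For any $N>0$, the radial function $a\mapsto(|a|-N)_+^2$ has a $2$-Lipschitz gradient. An integration by parts therefore gives $|\frac d{dt}\|(\rho-N)_+\|^2|\le2\|\tau\|\,\|m_t\|$. So $\|(\rho-N)_+\|^2$ varies by at most $C_1\mathfrak D$ on $[0,t_E]$, with $C_1$ independent of $N$. Define the deterministic number $N$ by
\[
\|(|\partial_x\M_0|-N)_+\|^2=2C_1\mathfrak D .
\]
Then $C_1\mathfrak D\le\|(\rho-N)_+\|^2\le3C_1\mathfrak D$ on $[0,t_E]$.

Since $\mathfrak D=o(E)$, we have $N\ge\sqrt E/3$. By our supposition, solutions as above exist. For them $N<\|\rho(t)\|_\infty$ at all times, and averaging \eqref{energy} in time gives $N^2\le CE^{1+\eps}$. Thus $\ell=\lfloor N^2t_E\rfloor$ lies between $N^{1+\eps}$ and $N^{1+4\eps}$. Rescaling by $N$ divides both $\int\|\tau\|^2$ and $\|(\rho-N)_+\|^2$ by $N$. Hence every solution as above becomes slow in the sense of Definition \ref{def:slow}.

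\emph{Step 2. The sensitivity is rarely large.} Divide $[0,t_E]$ into equal intervals of length comparable to $e^{-c_0\ell/4}$. Let $u$ be equal to $\pm1$ on each of them, with independent fair signs which are independent of $\beta$. Let $\M^\theta$ be the solution for the shift by $\theta u$, and put
\[
\mathcal Z(\beta,u)=\sup_{t\le\ell/N^2}\big\|\partial_\theta\M^\theta(t)|_{\theta=0}\big\| .
\]
By the Cameron--Martin theorem, for fixed $u$ and $|\theta|\le1$, the law of the shifted path is within $\sqrt{t_E}$ of Wiener measure in total variation.

We use this twice. First, on $\Omega_{t_E}$ the set $Z$ of Proposition \ref{prop:cost} has expected measure at most $2/30+o(1)$. Second, if $\theta$ is uniform on $[-1,1]$, then the law of $\sup_t\|\partial_\theta\M^\theta(t)\|$ is within $o(1)$ of the law of $\mathcal Z$. Proposition \ref{prop:cost} with $\delta<c_0/4$ gives
\begin{equation}\label{upper}
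\PP\big(\mathcal Z\ge e^{c_0\ell/2}\big)\le\tfrac9{30}+o(1).
\end{equation}

\emph{Step 3. The sensitivity is often large.} With probability at least $29/30-o(1)$, the event $\Omega_{t_E}$ occurs and the unshifted solution is slow. We work on this event. Proposition \ref{prop:unstable} gives times $s_0\in[N^{-2},N^{-1}]$ and $t_*\le\ell/N^2$, and a unit tangent field $\phi$ at time $t_*$, such that $\|\phi(s_0)\|\ge e^{c_0\ell}$. By \eqref{slow2}, the right-hand side of \eqref{freq} is at most $C(N^2(s_2-s_1)+N)$. Hence
\[
t_*-s_0\ge c\,\ell/N^2,\qquad\int_{s_0}^{t_*}\nu_\phi^2\,ds\le C\ell .
\]

Fix a small constant $a>0$, and let $I_0=[s_0,s_0+a\ell/N^2]\subset[s_0,t_*]$. On at least half of $I_0$ we have $\nu_\phi\le n:=C_aN$, where we take $C_a\ge3$. Proposition \ref{prop:hor} applies with this $n$ and $\alpha=\eps/2$. Since $|I_0|\ge a/N$, outside an event of probability $o(1)$ there is a non-degenerate time $t_1\in I_0$ with $\nu_\phi(t_1)\le n$. As $n^{1+\alpha}=o(\ell)$, non-degeneracy and \eqref{freq} give
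\[
\sup_{[t_0,t_1]}|f_\phi|\ge e^{-o(\ell)}\|\phi(t_1)\|,\qquad
e^{c_0\ell}\le\sup_{[t_0,t_1]}\|\phi(\cdot)\|\le e^{Ca\ell}\|\phi(t_1)\| .
\]

Choose $a$ so that $Ca<c_0/32$. By \eqref{holder}, the oscillation of $f_\phi$ over a few intervals of the partition inside $[t_0,t_1]$ is negligible compared with this supremum of $|f_\phi|$. Since $\sigma\ge e^{-o(\ell)}$, some interval $I$ of the partition satisfies
\[
\sigma\Big|\int_If_\phi\,ds\Big|\ge e^{c_0\ell/2}.
\]
The objects $\phi$, $t_*$ and $I$ depend only on $\beta$. Whatever the other signs are, one of the two signs of $u$ on $I$ makes the right-hand side of \eqref{duhamel} at least $e^{c_0\ell/2}$ in modulus. Hence $\PP(\mathcal Z\ge e^{c_0\ell/2})\ge\frac{29}{60}-o(1)$. For large $E$ this contradicts \eqref{upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $\mathcal E_t=\|\M_x(t)\|^2$. Since $\|\partial_x(e^{\theta B_i}\M)\|=\|\M_x+\theta(\partial_xB_i)\M\|$, the It\^o correction to $\mathcal E_t$ is bounded. It\^o's formula gives, for $s\le t$,
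\begin{equation}\label{ito}
\E\mathcal E_t+2\mu_2\E\int_s^t\|\tau(\M)\|^2\le\E\mathcal E_s+C(t-s).
\end{equation}

Put $E_1=E_0+(\log^+(1/\sigma))^{8/\eps}$. For $2^k\ge E_1$, let $h_k=2^{k(\eps-1/2)}\le1$. By Proposition \ref{prop:key} and the Markov property,
\[
2^{k(1+\eps)}\,\PP\big(2^k\le\mathcal E_s<2^{k+1}\big)\le\frac{30}{h_k}\,\E\int_s^{s+h_k}\|\tau(\M)\|^2 .
\]
Let $t\le1$ and integrate over $s\in[t/2,t]$. By \eqref{ito}, the right-hand side becomes at most $C(1+\E\mathcal E_{t/2})$. Now multiply by $2^{-k\eps/2}$ and sum over $k$. With $p=1+\eps/2$ and $z(t)=E_1+\E\mathcal E_t$, we obtain
\[
\int_{t/2}^t\E\mathcal E_s^p\,ds\le C\big(z(t/2)+E_1^p\big).
\]
By \eqref{ito}, $z(t)\le Cz(s)$ for $s\le t\le1$. Jensen's inequality therefore gives $t\,z(t)^p\le C(z(t/2)+E_1^p)$.

The number $z_*=\sup_{t\le1}t^{2/\eps}z(t)$ is finite by \eqref{ito}. Multiplying the last inequality by $t^{2/\eps}$, we get $z_*^p\le C(z_*+E_1^p)$. Hence $z_*\le CE_1$. This proves the theorem for $t\le1$, with $\kappa=8/\eps$. For $t>1$, apply the Markov property at time $t-1$.
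\end{proof}

\section{Support theorems and ergodicity of stochastic LLGEs}

In this section $\sigma$ is fixed, and constants may depend on it.

\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\mathcal G$ be the closure in $H^1(\T;SO(3))$ of the group generated by the maps $e^{\theta B_i}$, for $\theta\in\R$ and $i\in\mathcal K$. By the Trotter formulas in the Banach algebra $H^1$, the fields $Y$ with $e^{\R Y}\subset\mathcal G$ form a closed Lie algebra. Identify $so(3)$ with $(\R^3,\times)$. This Lie algebra contains $e_j$ and $\cos x\,e_j$ for $j=1,2,3$, and also $\sin x\,e_j$ in setting (P). Since $(fe_1)\times(ge_2)=fg\,e_3$, it contains all trigonometric polynomial fields, and hence all $H^1$ fields (the even ones in setting (N)).

If $\M'$ is close to $\M$ in $\cS$, a rotation about $\M\times\M'$ maps $\M$ to $\M'$. Thus the orbits of $\mathcal G$ are open. Since $\cS$ is connected, $\mathcal G$ acts transitively.

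Fix $\M_*\in\cS$. By transitivity, there is a solution $\bar R$ of \eqref{Req} on $[0,1]$, driven by a piecewise linear path, such that $\|\bar R(1)\M_*-\M_1\|_{H^1}<r/2$. Piecewise linear paths belong to the support of the Brownian rough path \cite{LQZ}, and $R$ depends continuously on that rough path \cite{FH}. Hence, for all $h>0$ and $\eta\in(0,1)$, the event
\begin{equation}\label{tube}
\sup_{t\le h}\|R(t)-\bar R(t/h)\|_{C^2}<\eta
\end{equation}
has positive probability.

On this event $A$ and $A_x$ are bounded independently of $h$. For $\M_0$ near $\M_*$, \eqref{gauge2} and \eqref{energy} give $\|m(h)-\M_0\|\le C\sqrt h$ and $\|m_x(h)\|^2\le\|\partial_x\M_0\|^2+Ch$. Weak convergence together with this bound on the norms shows that $m(h)\to\M_*$ in $H^1$ as $h\to0$ and $\M_0\to\M_*$, uniformly on \eqref{tube}. Taking $\eta$ small, we obtain a neighbourhood $\mathcal U$ of $\M_*$ such that
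\begin{equation}\label{locsupp}
\inf_{\M_0\in\mathcal U}\PP\big(\|\M(h)-\M_1\|_{H^1}<r\big)>0\qquad\text{for every sufficiently small }h>0 .
\end{equation}

By Theorem \ref{thm1} and Lemma \ref{lem:local}(c), there is a compact set $\mathcal C\subset\cS$ such that $\cP_t(\M_0,\mathcal C)\ge1/2$ for all $\M_0\in\cS$ and $t\ge T/2$. Cover $\mathcal C$ by finitely many neighbourhoods $\mathcal U$, and choose $h\le T/2$ such that \eqref{locsupp} holds for all of them. The Markov property at time $T-h$ completes the proof.
\end{proof}

\begin{lem}\label{lem:couple}
For every $b\ge1$ there is $d_0>0$ with the following property. Let $\M_0,\M_0'\in\cS$ satisfy $\|\partial_x\M_0\|\le b$ and $\|\M_0-\M_0'\|_{H^1}\le d\le d_0$. Put $h=|\log d|^{-1/4}$. Then the two solutions can be coupled so that, with probability at least $1-Ch$,
\[
\|\M(h)-\M'(h)\|_{H^1}\le d^{1.01},\qquad1+\|\M_x(h)\|^2\le(1+Ch^{1/4})\big(1+\|\partial_x\M_0\|^2\big).
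\]
The constant $C$ does not depend on $b$.
\end{lem}

\begin{proof}
The second inequality holds on $\Omega_h$, by \eqref{energy} and the bound $|A|\le Ch^{1/4}$.

Apply Proposition \ref{prop:hor} with $n=|\log d|^{3/4}$ and $\alpha=1/4$. Let $H\subset L^2(t_0,h)$ be the space of step functions on $K=\lceil d^{-1/10}\rceil$ equal intervals. The noise is the shift of a process $\beta^\perp$ by an independent standard Gaussian vector $g\in H$. We call a path \emph{good} if it lies in $\Omega_h$, if $\|g\|\le K$, and if the degenerate times have measure at most $h/4$. Good paths have probability at least $1-Ch$.

Consider a good path and a unit tangent field $\phi$ at time $h$ with $\phi(0)\neq0$. By \eqref{energy}, the right-hand side of \eqref{freq} is at most $C_b$. If $\nu_\phi>n$ at all non-degenerate times, then $\|\phi(0)\|\le C_be^{-cn^2h}\le d$. Otherwise
\[
\|\phi(0)\|^2\le C_b\exp(n^{5/4})\int_{t_0}^hf_\phi^2\,ds .
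\]
Let $\mathcal J$ be the derivative of $\M(h)$ with respect to $\M_0$, on tangent fields. Let $\cA$ be its derivative with respect to $g$. Put $\lambda=K^{-1/2}$. By \eqref{duhamel} and \eqref{holder}, $\sigma^2\int_{t_0}^hf_\phi^2\le\|\cA^*R(h)\phi\|^2+n^C\lambda$. Since $n^{5/4}=o(|\log d|)$, we obtain
\[
\mathcal J\mathcal J^*\le d^{-1/100}(\cA\cA^*+\lambda).
\]

Let $\xi$ be the tangential part of $\M_0'-\M_0$. The normal part is $O(d^2)$ in $H^1$. Put
\[
u=-\cA^*(\cA\cA^*+\lambda)^{-1}\mathcal J\xi\in H .
\]
Then
\[
\|\mathcal J\xi+\cA u\|=\lambda\|(\cA\cA^*+\lambda)^{-1}\mathcal J\xi\|\le\lambda^{1/2}d^{1-1/200}\le d^{1.02}.
\]
Fix $\beta^\perp$. By Lemma \ref{lem:local}(b) and Cauchy's estimates, on a ball of fixed radius around each good $g$ we have
\begin{equation}\label{ubound}
\|u\|+\|\partial_gu\|\le C_b\lambda^{-2}d\le C_bd^{9/10}.
\end{equation}
Let $\M'$ start from $\M_0'$ and be driven by the path shifted by $u$. Taylor's formula gives $\|\M'(h)-\M(h)\|\le2d^{1.02}$. Since $|u|\le1$, Lemma \ref{lem:local}(c) bounds both states in $H^{200}$ by a power of $1/h$. Interpolation gives the required bound in $H^1$.

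It remains to compare the laws. By \eqref{ubound}, the map $g\mapsto g+u(g)$ is injective on the good set. There its Jacobian determinant is $1+O(Kd^{9/10})$, and it changes the Gaussian density by a factor of the same form. So the image of Wiener measure restricted to good paths is at most $1+d^{1/2}$ times Wiener measure. Take the joint law of a good path and its shift, and divide it by $1+d^{1/2}$. Both marginals are then dominated by Wiener measure, so this measure extends to a coupling of two Brownian motions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Fix $T>0$ and $b_0\ge1$, and let $d>0$ be small. Put
\[
d_k=d^{1.01^k},\qquad h_k=|\log d_k|^{-1/4},\qquad b_{k+1}=(1+Ch_k^{1/4})b_k .
\]
The $h_k$ decrease geometrically. For small $d$ we thus have $b_k\le2b_0$ and $\sum_kh_k<T$.

For a measurable function $f:\cS\to[0,1]$, let $\omega_k(f)$ be the supremum of $|f(\M_0)-f(\M_0')|$ over all pairs with $1+\|\partial_x\M_0\|^2\le b_k$ and $\|\M_0-\M_0'\|_{H^1}\le d_k$. Lemma \ref{lem:couple} gives $\omega_k(\cP_{h_k}f)\le\omega_{k+1}(f)+Ch_k$. Therefore
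\[
\omega_0(\cP_Tf)\le C\sum_{j<k}h_j+\sup_{s\le T}\omega_k(\cP_sf).
\]
If $f$ is Lipschitz, the last term tends to zero as $k\to\infty$, by the Lipschitz dependence noted after Lemma \ref{lem:local}. Lipschitz functions with values in $[0,1]$ determine the total variation distance. For the pairs in the definition of $\omega_0$, we conclude that
\[
\|\cP_T(\M_0,\cdot)-\cP_T(\M_0',\cdot)\|_{\TV}\le C|\log d|^{-1/4}.
\]
This proves the continuity.

In particular, there is a ball $\mathcal U$ around the constant map $e_1$ such that this distance is at most $1/2$ for all $\M_0,\M_0'\in\mathcal U$. By Theorem \ref{thm2}, $\delta=\inf_{\M_0}\cP_T(\M_0,\mathcal U)$ is positive. Hence
\[
\|\cP_{2T}(\M_0,\cdot)-\cP_{2T}(\M_0',\cdot)\|_{\TV}\le1-\delta/2\qquad\text{for all }\M_0,\M_0'\in\cS .
\]
So $\cP_{2T}$ is a strict contraction on probability measures for the total variation distance. Its unique fixed point $\mathfrak m$ is invariant under every $\cP_t$, since $\cP_t$ commutes with $\cP_{2T}$. The exponential bound follows by iteration.
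\end{proof}

\appendix

\section{Stochastic preliminaries}

We use the inequality of Carbery and Wright \cite[Theorem 8]{CW}. If $Q\ne0$ is a polynomial of degree at most $d$ in jointly Gaussian variables, then
\[
\PP\big(|Q|\le\eta\,\E|Q|\big)\le Cd\,\eta^{1/d},\qquad\eta>0,
\]
with an absolute constant $C$. By approximation in $L^2$, it also holds on the sum of the Wiener chaoses of order at most $d$.

\begin{lem}\label{lem:chaos}
Let $q\ge2$, and let $p(s)=\sum_{|w|<q}c_wI_w(s)$ be a combination of iterated It\^o integrals over $[0,s]$ with deterministic coefficients. Let $w_*$ be a word without zeros, of length $k<q$. Then, with probability at least $3/4$,
\[
Q:=\frac1\Delta\int_0^\Delta p(s)^2ds\ge q^{-Cq}\Delta^{k}c_{w_*}^2 .
\]
\end{lem}

\begin{proof}
By Brownian scaling we may assume $\Delta=1$. Group the words according to what remains when their zeros are deleted. Different groups are orthogonal in $L^2(\PP)$. The group of $w_*$ is a $k$-fold It\^o integral whose kernel $K(s_1,\dots,s_k,s)$ is a polynomial of degree less than $q$, with $K(0)=c_{w_*}$. Hence $\E Q$ is at least the integral of $K^2$ over the simplex $0\le s_1\le\dots\le s_k\le s\le1$.

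Take a point of the simplex where $|K|$ is maximal. Apply Markov's polynomial inequality on each segment from this point. It gives $|K|\ge\frac12\max|K|$ on the homothetic copy of the simplex with that centre and ratio $1/(4q^2)$. Therefore
\[
\E Q\ge\frac{c_{w_*}^2}{4\,(4q^2)^{k+1}(k+1)!}.
\]
Now apply the Carbery--Wright inequality with $d=2q$.
\end{proof}

\section{Fourier series and symbols}\label{app:fourier}

Let $\Sigma$ be the class of smooth real $2\times2$ matrix functions $\mathsf a(r,k)$ on $[\rho_0/2,3]\times\R$ which are even and compactly supported in $k$. For the function $r=r(t,x)$ of Proposition \ref{prop:unstable}, put
\[
\Op(\mathsf a)y(x)=\sum_{k\in\mathbb Z/N}e^{ikx}\,\mathsf a(r(x),k)\,\hat y(k).
\]
The same formula defines $\Op(\mathsf l)$ for the symbol $\mathsf l$ of \eqref{yeq}. We write $\Sym$ for the symmetric part of a matrix.

\begin{lem}\label{lem:calculus}
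Let $\mathsf a\in\Sigma$ and $\mathsf a'\in\Sigma\cup\{\mathrm{Id},\mathsf l\}$. The following hold with constants independent of $N$.
\begin{enumerate}[\upshape(a)]
\item For a multiplier $f\in L^2$, the compositions $f\Op(\mathsf a)$, $\Op(\mathsf a)f$ and $\Op(\mathsf a)\,\partial_x\circ f$ have Hilbert--Schmidt norm at most $C\|f\|$. In particular, $\|\partial_t\Op(\mathsf a)\|_{\HS}\le C\|r_t\|$.
\item The operators
\[
\Op(\mathsf a)\Op(\mathsf a')-\Op(\mathsf a\mathsf a'),\qquad\Op(\mathsf a')\Op(\mathsf a)-\Op(\mathsf a'\mathsf a),\qquad\Op(\mathsf a)^*-\Op(\mathsf a^T)
\]
have Hilbert--Schmidt norm at most $C\|r_x\|_{H^1}$ and operator norm at most $CN^{-1/4}$.
\item If $\mathsf b\in\mathsf l+\Sigma$ and $\Sym\mathsf b\le-2c(1+k^2)$, then $\langle\Op(\mathsf b)y,y\rangle\le-c\|y\|_{H^1}^2$ for large $N$.
\end{enumerate}
\end{lem}

\begin{proof}
Extend $\mathsf a$ smoothly and $2\pi$-periodically in $r$, and write $\mathsf a(r,k)=\sum_{j\in\mathbb Z}e^{ijr}\mathsf a_j(k)$. The series converges rapidly. The Fourier multiplier with symbol $\mathsf a_j$ is the convolution with the periodization $K_j$ of a Schwartz function. Part (a) follows by integrating the squares of the kernels.

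The commutator of this convolution with a function $f$ has the kernel $(f(x)-f(x'))K_j(x-x')$. Since $\|f(\cdot+h)-f\|\le|h|\,\|f_x\|$, its Hilbert--Schmidt norm is at most $C_j\|f_x\|$. Its operator norm is at most $C_j\|f_x\|_\infty$. The constants $C_j$ decrease rapidly. Together with the product rule and the bound $|r_x|+|r_{xx}|\le CN^{-1/4}$, this proves (b).

For (c), take a smooth partition of unity $\sum_j\zeta_j^2=1$ at the scale $N^{1/8}$. Replace $\langle\Op(\mathsf b)y,y\rangle$ by $\sum_j\langle\Op(\mathsf b)\zeta_jy,\zeta_jy\rangle$, and then freeze $r$ on the support of each $\zeta_j$. The total error is $O(N^{-1/8})\|y\|_{H^1}^2$. For constant $r$, use Plancherel's identity.
\end{proof}

\begin{lem}\label{lem:symbols}
There are symbols $\mathsf p_1,\mathsf s\in\Sigma$, $\mathsf p_2\in\mathrm{Id}+\Sigma$ and $\mathsf b\in\mathsf l+\Sigma$ such that
\[
\mathsf p_1\mathsf l=\mathsf s\,\mathsf p_1,\qquad\mathsf p_2\mathsf l=\mathsf b\,\mathsf p_2,\qquad\mathsf s=\mathsf s^T,\qquad\Sym\mathsf b\le-c(1+k^2).
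\]
Moreover, $\mathsf p=\mathsf p_1+\mathsf p_2$ is positive definite, and $\mathsf p_2=0$ for $|k|\le r$.
\end{lem}

\begin{proof}
Put $\zeta=|k|/r$, so that $\mathsf l(r,k)=r^2\mathsf l(1,\zeta)$. The matrix $\mathsf l(1,\zeta)$ has trace $\mu_2(1-2\zeta^2)$ and determinant $|\mu|^2\zeta^2(\zeta^2-1)$. Hence, for some $\delta>0$, its eigenvalues are real and distinct when $\zeta\le1+4\delta$. They are negative if also $\zeta>1$.

Let $P_\pm$ be the spectral projections in this range. We use three positive definite matrices:
\begin{itemize}
\item for $\zeta\le1+4\delta$, the matrix $H_1=P_+^TP_++P_-^TP_-$; the product $H_1\mathsf l$ is symmetric, and it is negative definite if $\zeta>1$;
\item for $\zeta>1$, the matrix $H_2=\operatorname{diag}(1,1-\zeta^{-2})$, which satisfies $\Sym(H_2\mathsf l)=-\mu_2k^2H_2^2<0$;
\item for large $\zeta$, the matrix $H_3=\mathrm{Id}$, which satisfies $\Sym(H_3\mathsf l)<0$.
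\end{itemize}
A partition of unity in $\zeta$ gives a positive definite $H(\zeta)$ which equals $H_1$ for $\zeta\le1+3\delta$, equals $\mathrm{Id}$ for large $\zeta$, and satisfies $\Sym(H\mathsf l)<0$ for $\zeta>1$. Put $\mathsf p=H^{1/2}$ and $\mathsf l'=\mathsf p\,\mathsf l\,\mathsf p^{-1}$. Then $\mathsf l'$ is symmetric for $\zeta\le1+3\delta$, and $\Sym\mathsf l'<0$ for $\zeta>1$.

For $j=1,2,3$, let $\chi_j(\zeta)\ge0$ be a smooth cutoff which equals $1$ for $\zeta\le1+(j-\frac12)\delta$ and vanishes for $\zeta\ge1+j\delta$. The symbols
\[
\mathsf p_1=\chi_2\mathsf p,\qquad\mathsf p_2=(1-\chi_2)\mathsf p,\qquad\mathsf s=\chi_3\mathsf l',\qquad\mathsf b=\mathsf l'-C\chi_1\mathrm{Id}
\]
have the required properties when $C$ is large.
\end{proof}

\end{document}
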